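# Stochastic Approximation Buildup: Normalizing Constants From Exact Samples at a Cost Polynomial in the Dependence Width

Claude

*Autonomous unpublished manuscript*

The stochastic approximation Monte Carlo (SAMC) algorithm learns a trial distribution from past samples, but it is subject to the curse of dimensionality. We propose stochastic approximation buildup (SAB) for targets on a finite product space that are accessible only through independent exact draws and evaluations of an unnormalized mass function. The user lists candidate blocks of coordinates, such as all intervals. A configuration has width at most $K$ if it can be divided recursively into listed blocks, each having pointwise mutual information at most $\log K$ with its complement. The division is unknown and may change with the configuration. We prove that, for every target, SAB estimates the normalizing constant to relative error $\epsilon$ with probability $1-\epsilon$. Its cost is polynomial in the length of the list, the alphabet size, $1/\epsilon$, and the least $K$ for which configurations of width at most $K$ have probability at least $1/K$. When these configurations carry nearly all the mass, one training sample yields any number of approximate draws. Polynomial dependence on $K$ is necessary. The cost can be polynomial in the dimension $k$ even when every fixed division has width $e^{\Omega(\sqrt k)}$. The exponents in our bounds are large.

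KEY WORDS: Crossover; Curse of dimensionality; Importance sampling; Model selection; Normalizing constant; Stochastic approximation.

## 1. INTRODUCTION

Let $\psi$ be a nonzero, nonnegative function on $\mathcal X=\{1,\dots,q\}^k$, where $k,q\ge2$, and consider the distribution

$$p(x)=\psi(x)/Z,\qquad Z=\sum_{x}\psi(x).\tag{1}$$

Even when $\psi$ can be evaluated and a sample from $p$ is available, two problems remain: computing $Z$, and turning the sample into a trial distribution that resembles $p$ and is easy to simulate. Most approaches rest on one of two ideas.

The first is to learn from past samples. SAMC (Liang, Liu, and Carroll 2007) does so by adjusting the weights of subregions. The estimators of Gelfand and Dey (1994) and Meng and Wong (1996) compare $p$ with a reference distribution, and that of Chib (1995) uses further runs from conditional distributions. The reference is critical, because importance sampling typically needs a sample size exponential in the Kullback–Leibler divergence (Chatterjee and Diaconis 2018; see also Block and Shetty 2026). Koehler, Lee, and Vuong (2025) showed that a Markov chain started from past samples generates new ones efficiently if it has few slow modes.

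The second idea is to build a configuration in pieces (Sinclair and Jerrum 1989; Liang 2003). Divide-and-conquer sequential Monte Carlo does this along a tree (Lindsten et al. 2017; Kuntz, Crucinio, and Johansen 2024). The user must supply the tree and the intermediate distributions. Polynomial error bounds, such as those of Golowich et al. (2026) for sequential buildup, assume that the intermediate distributions cover the marginals of the target. For an explicitly given automaton, grammar, or circuit, suitable distributions can be derived from the description, without draws from the target (Arenas et al. 2021; Meel and de Colnet 2026; Bhattacharyya et al. 2026).

Liang et al. (2007, sec. 6) observed that SAMC fails on the witch's hat distribution, and they suggested repairing it with a hand-designed ladder of distributions indexed by dimension. This raises a general question: when can such a ladder be learned from past samples, with no knowledge of the form of $\psi$?

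We answer with an algorithm that takes independent exact draws, evaluations of $\psi$, and a list of candidate blocks. It learns both the intermediate distributions and the order of assembly, and that order may depend on the configuration. Its error guarantee for $Z$ holds for every target of the form (1). Only its cost depends on the target, through the width defined in Section 2. To our knowledge, no previous method has such a guarantee.

Section 2 presents the algorithm and the main result. Section 3 bounds the width in examples. Sections 4 and 5 treat trial distributions and normalizing constants, and Section 6 discusses limitations. The main proof is in the Appendix.

## 2. STOCHASTIC APPROXIMATION BUILDUP

Let $V=\{1,\dots,k\}$. Fix a list $\mathcal A$ of $a$ nonempty subsets of $V$, called *blocks*, that includes $V$ and all singletons. A *split* $s$ of a block $A$ is a partition of $A$ into two blocks $B$ and $C$. Each block has at most $a$ splits. A *tree* is obtained by splitting $V$, then its parts, and so on until only singletons remain. We assume that some tree exists, and we write $A\in T$ and $s\in T$ for the blocks and splits of a tree $T$. For example, the list of all intervals has $a\le k^2$ and admits exponentially many trees.

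Let $p_A$ be the marginal of $p$ on $A$. For $p(x)>0$, put

$$h_A(x)=\frac{p(x)}{p_A(x_A)\,p_{A^c}(x_{A^c})},\qquad W(x)=\min_T\ \max_{A\in T}h_A(x),\tag{2}$$

where $h_V=1$. The minimum is taken separately for each $x$. The *dependence width* of $p$ is

$$K^*=\min\{K\in\mathbb N:\ p(W\le K)\ge1/K\}.\tag{3}$$

The *cost* of an algorithm counts independent draws from $p$, evaluations of $\psi$, and operations in exact real arithmetic. SAB has inputs $K\ge1$ and $\epsilon\in(0,1)$. These determine the parameters $n,m,t,d,\gamma,N$ through (A.1).

*The SAB algorithm.*

**Stage 1: Crossover test.** Draw $n$ test points from $p$. A block $A$ *passes* at a point $x$ with $\psi(x)>0$ if some test point $x'$ satisfies

$$\psi(x_A,x'_{A^c})\,\psi(x'_A,x_{A^c})\ \ge\ \psi(x)\,\psi(x').\tag{4}$$

Let $G$ be the set of points having a tree whose blocks all pass. For $x\in G$, select such a tree $T(x)$ by dynamic programming, with a fixed rule for ties. Put $T(x)=\emptyset$ for $x\notin G$.

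**Stage 2: Learning the splits.** Put $\hat\alpha_V(s|x)=I\{s\in T(x)\}$. For each other nonsingleton block $A$, proceed as follows.

1. Draw new points from $p$ and retain those with $A\in T(x)$, until $m+t$ have been retained. If $\lceil(m+t)/\gamma\rceil$ draws do not suffice, *discard* $A$ and put $\hat\alpha_A=0$. Otherwise write the retained points as $(U_j,Y_j)$, where $U_j$ is the part in $A$.

2. For $j\le m$ and $\theta\in\mathbb R^m$, define
$$\phi_j(u)=\frac{\psi(u,Y_j)\,I\{A\in T(u,Y_j)\}}{\psi(U_j,Y_j)},\qquad \beta_\theta(j|u)\propto\phi_j(u)e^{-\theta_j}.$$
Take $\beta_\theta(\cdot|u)$ to be uniform if all $\phi_j(u)$ vanish.

3. Set $\theta^{(1)}=0$. For $i=1,\dots,t$, draw $J\sim\beta_{\theta^{(i)}}(\cdot|U_{m+i})$ and set
$$\theta^{(i+1)}=\Pi\{\theta^{(i)}+\gamma(e_J-m^{-1}\mathbf 1)\},\tag{5}$$
where $e_J$ is a coordinate vector and $\Pi$ is the projection onto $[0,d]^m$.

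4. Choose $\theta$ uniformly among $\theta^{(1)},\dots,\theta^{(t)}$. For each split $s$ of $A$, put
$$\hat\alpha_A(s|u)=\sum_{j\le m}\beta_\theta(j|u)\,I\{s\in T(u,Y_j)\}.$$

**Stage 3: Buildup.** Put $w_A\equiv1$ for singletons and $w_A\equiv0$ for discarded blocks. Visit the remaining blocks in order of size, and form

$$v_A(u)=\sum_{s=\{B,C\}}\hat\alpha_A(s|u)\,w_B(u_B)\,w_C(u_C),\tag{6}$$

where the sum is over the splits of $A$. If $A\ne V$, compute

$$R_j=\sum_uv_A(u)\phi_j(u),\qquad g_A(u)=\frac1m\sum_{j:R_j>0}\frac{\phi_j(u)}{R_j}.$$

Repeat the following independently $N$ times: choose $j\le m$ uniformly and, if $R_j>0$, draw $u$ with probability $v_A(u)\phi_j(u)/R_j$. A point drawn $N_u\ge1$ times receives weight $w_A(u)=N_u/\{Ng_A(u)\}$, and all other points receive weight $0$. At $A=V$, output the measure $\hat\mu(x)=\psi(x)v_V(x)$.

Stages 1 and 2 constitute the *training*. Stage 3 uses no further draws from $p$ and can be repeated at will.

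Our main result, Theorem A.1, states that the cost is polynomial in $a$, $q$, $K$, and $1/\epsilon$. It also states that, for every $\psi$, the training satisfies the following with probability at least $1-\epsilon$:

$$p(\{W\le K\}\setminus G)\le\epsilon,\tag{7}$$

$$E\left|\frac{\hat\mu(f)}Z-p(fI_G)\right|\le\epsilon\quad\text{for all }f:\mathcal X\to[0,1].\tag{8}$$

Here $\hat\mu(f)=\sum_x\hat\mu(x)f(x)$, and the expectation is over Stage 3. Membership in $G$ is computable, so the mass that SAB has captured can be measured from further draws.

*Remark.* A fragment $u$ can be assembled in exponentially many ways, and $\hat\alpha_A$ divides at most one unit of weight among them. The rule must avoid joining strongly dependent parts, although it cannot see the rest of the configuration, which has not yet been built. It therefore consults the complements $Y_j$ of past samples. Their unknown normalizing constants determine how much each should count, and the flat-histogram update (5) supplies adequate substitutes.

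Several ingredients are borrowed. Inequality (4) is the condition for certain acceptance of a crossover in evolutionary Monte Carlo (Liang and Wong 2001). Recursion (5) is the SAMC update with a constant gain. Driven by independent draws, it is also a stochastic gradient method for entropic transport (Genevay et al. 2016). Stage 3 combines divide-and-conquer resampling with the balance heuristic of Veach and Guibas (1995).

## 3. TWO DEMONSTRATION EXAMPLES

The following criterion bounds the width without computing marginals. A *product function* for $A$ is a nonnegative function of the form $F_1(x_A)F_2(x_{A^c})$.

**Proposition 1.** *Suppose that each block is assigned at most $r$ product functions, all bounded above by $\psi$. Suppose that each $x$ with $\psi(x)>0$ has a tree such that, at each of its blocks, some assigned function satisfies $F(x)\ge\psi(x)/b$. Then $p(W>K)\le arb^2/K$.*

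*Proof.* Let $F$ be assigned to $A$, and put $\mu=\sum_xF(x)/Z$. Summing $F\le\psi$ over either argument gives $p_Ap_{A^c}\ge\mu F/Z$. Hence $h_A\le b/\mu$ on the set $\{F\ge\psi/b>0\}$, which has probability at most $b\mu$. A point with $W(x)>K$ belongs to such a set with $\mu<b/K$, and there are at most $ar$ of these sets. ∎

The hypothesis survives tempering: for $\psi^\tau$ with $\tau>0$, replace $b$ by $b^\tau$. It also survives multiplication of $\psi$ by an arbitrary function with values in $[1,c]$, with $b$ replaced by $bc$.

*Example 1.* Dividing each axis of the witch's hat into thirds gives $\psi(x)=1+cI\{x=x^*\}$ on $\{1,2,3\}^k$. The functions $1$ and $(1+c)I\{x=x^*\}$ give $r=2$ and $b=1$. With the list of prefixes and singletons, we obtain $p(W>K)\le4k/K$, whatever the height and location of the peak.

For a much larger class, take the list of intervals and a nonnegatively weighted context-free grammar in Chomsky normal form with $r$ nonterminals. Assign to each interval the $r$ products of inside and outside weights. If $\psi(x)$ is the largest weight of a derivation of $x$, these products satisfy the hypothesis with $b=1$. This includes the uniform distribution on the words of length $k$ of a possibly ambiguous grammar.

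If $\psi(x)$ is instead the total weight of all derivations, the hypothesis holds with $b=ar$. Indeed, $F(x)/\psi(x)$ is then the probability that a random derivation of $x$ contains a given labeled interval. The expected number of its labeled intervals having probability below $1/(ar)$ is less than 1, so some derivation contains none. In neither case is SAB given the grammar.

*Example 2.* Letting the tree depend on the configuration can reduce the width from superpolynomial to polynomial. Let $\ell\ge3$ be odd, and divide $k=\ell^2$ binary coordinates into $\ell$ consecutive, independent segments. In each segment, choose $c$ uniformly from $\{1,\dots,\ell\}$. Then choose a uniform string invariant under the reflection $i\mapsto c+1-i\pmod\ell$. The segment thus consists of two palindromes with a random change point. Here $\psi(x)$ is the product, over segments, of the number of reflections that preserve the segment.

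Take the list of intervals. Given $x$, first separate the segments, then separate the palindromes, and finally peel each palindrome alternately from its two ends. A union of segments is independent of its complement. Every other block of this tree separates at most one reflected pair, and fixing $c$ and the letter of that pair gives a product function. Proposition 1 applies with $r=2\ell$ and $b=\ell$, so

$$p(W>K)\le2k^{7/2}/K.$$

Now fix any binary tree $T$ on $V$, not necessarily made of intervals. For each segment, some block $A\in T$ contains between one third and two thirds of its coordinates. Each pair of distinct coordinates in the segment is matched by exactly one reflection. The number of matched pairs separated by $A$ therefore has mean at least $2\ell/9$. It never exceeds $\ell/2$, so it is at least $\ell/9$ with probability at least $2/7$, independently across segments.

Consider a reflection with that many separated pairs. Under $p_A\otimes p_{A^c}$, the pairs all agree with probability at most $2^{-\ell/18}$, because given its change point, any $j$ coordinates of a segment contain at least $j/2$ independent fair bits. Under $p$, the probability that they agree and $h_A\le K$ is at most $K$ times as large. A union bound over segments and reflections gives

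$$p\Big(\max_{A\in T}h_A\le K\Big)\le(5/7)^\ell+K\ell^2\,2^{-\ell/18}.$$

Thus the analog of (3) for any fixed tree is $e^{\Omega(\sqrt k)}$, whereas $K^*=O(k^{7/2})$.

## 4. USE OF STOCHASTIC APPROXIMATION BUILDUP IN IMPORTANCE SAMPLING

Run Stage 3 and draw one point with probability proportional to $\hat\mu$, returning an arbitrary point if $\hat\mu=0$. Let $\hat p$ be the law of this point given the training.

**Corollary 1.** *With probability at least $1-\epsilon$, the total variation distance between $\hat p$ and $p$ is at most $\eta=4\epsilon+2p(W>K)$.*

*Proof.* Put $S(f)=\hat\mu(f)/Z$. By (7) and (8), $E|S(f)-p(f)|\le\eta/2$ for $0\le f\le1$. Given $\hat\mu$, the mean of $f$ at the returned point differs from $S(f)$ by at most $|S(1)-1|$, whose expectation is also at most $\eta/2$. ∎

Liang et al. (2007, sec. 4) asked for a trial distribution that is easy to simulate and has bounded importance weights. Here each independent draw from $\hat p$ has polynomial cost and needs no new sample from $p$. On the event of the corollary, $p/\hat p\le2$ outside a set of $p$-probability at most $2\eta$. Weighted estimates are obtained from $\hat\mu$, so $\hat p$ need not be evaluated.

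## 5. USE OF STOCHASTIC APPROXIMATION BUILDUP IN MODEL SELECTION PROBLEMS

If $\psi$ is a prior times a likelihood, then $Z$ is the marginal likelihood. The following procedure estimates it from exact posterior draws. Applied to each model separately, it gives Bayes factors without moves between models.

*The SAB normalizing-constant algorithm.* For $K=1,2,4,\dots$:

1. Run SAB with inputs $K$ and $\kappa=\epsilon^2/(40K^2)$.
2. Let $\hat p_G$ be the fraction of $\lceil\kappa^{-2}\rceil$ new draws that lie in $G$.
3. If $\hat p_G\ge1/(2K)$, stop and return $\hat Z=\hat\mu(1)/\hat p_G$.

**Corollary 2.** *For every target of the form (1), with probability at least $1-\epsilon$, this procedure stops at a cost polynomial in $a$, $q$, $K^*$, and $1/\epsilon$, and $|\hat Z/Z-1|\le\epsilon$.*

*Proof.* Call a round successful if its training satisfies (7) and (8) with tolerance $\kappa$, and if both $\hat\mu(1)/Z$ and $\hat p_G$ are within $\epsilon/(8K)$ of $p(G)$. By Markov's inequality, a round fails with probability at most $\kappa+16K\kappa/\epsilon\le\epsilon/(2K)$. These bounds sum to $\epsilon$.

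If a successful round stops, its relative error is at most $2K\cdot\epsilon/(4K)\le\epsilon$. A successful round with $K\ge K^*$ has $\hat p_G\ge1/K-\kappa-\epsilon/(8K)\ge1/(2K)$, so it does stop. Hence, if no round fails, the last round has $K<2K^*$. ∎

The procedure needs no prior bound on $K^*$. A difficult target prolongs the run but does not weaken the error guarantee. A birthday argument shows that polynomial dependence on $K^*$ cannot be avoided.

**Proposition 2.** *Let $q=2$, and let $K\le2^{k/2}$ be a positive multiple of 4. Suppose that an algorithm makes at most $n$ draws and evaluations in total, and attains $|\hat Z/Z-1|\le1/2$ with probability at least $2/3$ whenever $W\le K$ on the support of $p$. Then $n>\sqrt K/5$.*

*Proof.* Let $\psi$ be the indicator of a uniformly random set of size $K/4$ or $K$. Then $h_A\le1/p_A\le K$ for every block. Suppose that $n\le\sqrt K/5$.

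Compare the actual answers with those of a simulator that returns a uniform unseen point at each draw and returns $0$ at every point not yet drawn. The two can be coupled until a draw repeats or an evaluation finds a new point of the set. At each call this has conditional probability at most $\max\{4n/K,\ K/(2^k-n)\}\le4n/K$. The coupling therefore fails with probability at most $4/25$.

The acceptable outputs for the two sizes are disjoint. For one size, the success probability is consequently at most $1/2+4/25<2/3$. ∎

## 6. DISCUSSION

With exact draws and evaluations, the cost of computing a normalizing constant can be bounded by the dependence across one block at a time. The dependence need not be summed over the blocks, and no single tree need serve for all configurations.

The result has four limitations. The exponents are too large for the stated parameters to be used in practice. We treat only finite alphabets. The list of blocks must be supplied, and we do not claim polynomial width for two-dimensional lattice models. Finally, the draws must be independent and exact, although an error $\eta$ in the total variation of their joint law adds at most $\eta$ to each failure probability.

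Some information beyond evaluations is indispensable, because the peak in Example 1 is otherwise hidden among $3^k$ points. It would be useful to know how much weaker than an exact sample that information can be.

## APPENDIX: THEORETICAL RESULTS ON STOCHASTIC APPROXIMATION BUILDUP

Section A.1 states the theorem, Section A.2 recalls two inequalities, and Section A.3 gives the proof.

### A.1 An Error Bound for SAB

Set

$$\begin{gathered}\delta=\frac{\epsilon^2}{25a^2},\quad n=\lceil2K^2\delta^{-4}\rceil,\quad L=\frac n\delta,\quad\gamma=\delta^2,\quad\sigma=\frac{\delta^2}d,\\ m=\lceil aL\sigma^{-5}\delta^{-2}\rceil,\quad t=\lceil md^2\delta^{-4}\rceil,\quad N=\lceil2a^4mL\delta^{-5}\rceil,\end{gathered}\tag{A.1}$$

where $d$ is the least positive integer with $d\ge k\log q+\log(m/\delta)$. Because $m$ is polynomial in $d$, we have $d=O\{k\log q+\log(aK/\epsilon)\}$. Note that $a\ge\max(3,k)$.

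**Theorem A.1.** *Let $\psi$ be any nonzero, nonnegative function on $\{1,\dots,q\}^k$, let $\mathcal A$ be as in Section 2, and let $K\ge1$ and $0<\epsilon<1$. Run SAB with independent draws from $p$ and the parameters (A.1). Then, with probability at least $1-\epsilon$, the training satisfies (7) and (8). The number of draws is at most $K^2$ times a polynomial in $a$, $\log q$, $\log K$, and $1/\epsilon$. The total cost is polynomial in $a$, $q$, $K$, and $1/\epsilon$.*

### A.2 Existing Results Used in the Proof

For probability vectors $\beta,\beta'$ with the same support, Pinsker's inequality applied in both directions gives

$$\sum_j(\beta_j-\beta'_j)\log(\beta_j/\beta'_j)\ge\|\beta-\beta'\|_1^2.\tag{A.2}$$

Let $U,U',Y,Y'$ be independent, with $U'$ distributed as $U$ and $Y'$ as $Y$. For $F\ge0$, two applications of the Cauchy–Schwarz inequality give the four-cycle inequality

$$E\{F(U,Y)F(U',Y')F(U,Y')F(U',Y)\}\ge\{EF(U,Y)\}^4.\tag{A.3}$$

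Step 2 below adapts the soft-covering argument (Wyner 1975) and the standard analysis of projected stochastic gradients (Nemirovski et al. 2009). The expansion in Step 4 is related to those of Cérou, Del Moral, and Guyader (2011) and Meel and de Colnet (2026). We prove the forms that we need.

### A.3 Proof of Theorem A.1

Computing $T(x)$ takes $O(an)$ evaluations and $O(an+a^2)$ operations. Computing $\hat\alpha_A(\cdot|u)$ requires $m$ trees, and (6) has at most $a\max(N,q)^2$ nonzero terms in total. The bounds on cost and draws now follow from (A.1). Throughout the proof, $X\sim p$ is independent of the algorithm.

**Step 1: The crossover test.** Fix $A\ne V$, since $V$ always passes. Write $x=(u,y)$ and $h=h_A$. Let $\rho(x)$ be the probability that a single test point satisfies (4). Markov's inequality gives

$$\rho(x)\le\sum_{u',y'}\frac{p(u,y')\,p(u',y)}{p(x)}=\frac1{h(x)}.$$

Thus $A$ passes at $x$ with probability at most $n/h(x)$. By Markov's inequality again, with probability at least $1-a\delta$ the test sample satisfies

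$$\sum_xp(x)\,h_A(x)\,I\{A\in T(x)\}\le L\quad\text{for all }A\in\mathcal A.\tag{A.4}$$

Conversely, let $\rho_0=\delta^3/(2K^2)$ and $H=\{x:p(x)>0,\ h(x)\le K,\ \rho(x)<\rho_0\}$. Apply (A.3) with $F=hI_H$, $U\sim p_A$, and $Y\sim p_{A^c}$. Its right side is $p(H)^4$.

Exchanging $Y$ and $Y'$ preserves the product in (A.3) and reverses (4). At least half of the expectation therefore comes from the event that (4) holds for $(U,Y)$ and $(U',Y')$. Using $F(U,Y')F(U',Y)\le K^2$ and $F(U',Y')\le h(U',Y')$, we obtain

$$\tfrac12p(H)^4\le K^2\sum_{x\in H}p(x)\rho(x)\le K^2\rho_0\,p(H).$$

Hence $p(H)\le\delta$. At any other point with $h\le K$, the block fails with probability at most $e^{-n\rho_0}\le\delta$. Summing over blocks gives $E\,p(\{W\le K\}\setminus G)\le2a\delta$. Thus (7) fails with probability at most $2a\delta/\epsilon$.

From now on, fix a test sample satisfying (A.4).

**Step 2: The learned split rule.** For each nonsingleton block $A$, define the ideal rule

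$$\alpha_A(s|u)=\Pr\{s\in T(X)\mid A\in T(X),\ X_A=u\},$$

with value $0$ if the conditioning event is null. Then $\alpha_V=\hat\alpha_V$. For a nonsingleton $A\ne V$ that is not discarded, put

$$Z_j=\sum_u\phi_j(u),\qquad\bar P_A(u)=\frac1m\sum_{j\le m}\frac{\phi_j(u)}{Z_j}.$$

In this step, assume that $\pi=\Pr\{A\in T(X)\}\ge\delta$. By Markov's inequality, $A$ is discarded with probability at most $\delta$. Condition on its not being discarded. The retained points are then independent with law $P=p(\cdot\mid A\in T)$. Denote the two marginals of $P$ by $P_1$ and $P_2$, and note that $\phi_j(u)/Z_j=P(u|Y_j)$.

Let $r_1(u)$ and $r_2(y)$ be the conditional probabilities of $A\in T(X)$ given $X_A=u$ and given $X_{A^c}=y$. On the support of $P$,

$$\frac{P(u,y)}{P_1(u)P_2(y)}=\frac{\pi\,h_A(u,y)}{r_1(u)\,r_2(y)}.$$

Each of the events $\{r_1<\sigma\pi\}$, $\{r_2<\sigma\pi\}$, and $\{h_A>L/(\sigma\pi)\}$ has $P$-probability at most $\sigma$, the last by (A.4). The displayed ratio therefore exceeds $M=L\sigma^{-3}\delta^{-2}$ with $P$-probability at most $3\sigma$.

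Define

$$\nu(u,s)=P_1(u)\alpha_A(s|u),\qquad\bar\nu(u,s)=\frac1m\sum_{j\le m}P(u|Y_j)\,I\{s\in T(u,Y_j)\},$$

and put $\Delta=\|\bar\nu-\nu\|_1$. Then $E\bar\nu=\nu$ and $\|\bar P_A-P_1\|_1\le\Delta$. The terms in which the ratio exceeds $M$ contribute at most $6\sigma$ to $E\Delta$. The remaining part of $\bar\nu(u,s)$ has variance at most $MP_1(u)\nu(u,s)/m$. Summing standard deviations over $u$ and $s$ gives

$$E\Delta\le6\sigma+\sqrt{aM/m}\le7\sigma.\tag{A.5}$$

Put $\theta^*_j=\log Z_j$ and $\beta^*=\beta_{\theta^*}$. We have $Z_j=1/P(U_j|Y_j)\ge1$ and $EZ_j\le q^k$. Hence $\theta^*\in[0,d]^m$ except with probability $mq^ke^{-d}\le\delta$.

Because $\sum_u\bar P_A(u)\beta^*(j|u)=1/m$, the vector $\sum_uP_1(u)\beta^*(\cdot|u)$ is within $\Delta$ of $m^{-1}\mathbf 1$ in the $\ell_1$ norm. Also, on their common support, $\log(\beta_\theta/\beta^*)$ equals $\theta^*_j-\theta_j$ plus a term independent of $j$. Condition on the first $m$ retained points. If $\theta,\theta^*\in[0,d]^m$, then (A.2) shows that one update from $\theta$ satisfies

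$$E\langle\theta-\theta^*,\,e_J-m^{-1}\mathbf 1\rangle\le-\Phi(\theta)+d\Delta,$$

where $\Phi(\theta)=\sum_uP_1(u)\|\beta_\theta(\cdot|u)-\beta^*(\cdot|u)\|_1^2$. Projection does not increase the distance to $\theta^*$, so

$$E\|\theta^{(i+1)}-\theta^*\|_2^2\le E\|\theta^{(i)}-\theta^*\|_2^2-2\gamma E\Phi(\theta^{(i)})+2\gamma d\Delta+\gamma^2.$$

Sum over $i$, remove the conditioning, and use (A.5). The selected $\theta$ satisfies

$$E\big[\Phi(\theta)\,I\{\theta^*\in[0,d]^m\}\big]\le\frac{md^2}{2\gamma t}+\frac\gamma2+7d\sigma\le8\delta^2.$$

It follows that $E\sum_uP_1(u)\|\beta_\theta-\beta^*\|_1\le\sqrt8\,\delta+2\delta\le5\delta$.

The split rule $\alpha^*$ obtained from $\beta^*$ satisfies $\bar P_A\alpha^*=\bar\nu$. Hence $\sum_uP_1(u)\|\alpha^*-\alpha_A\|_1\le2\Delta$, and

$$E\sum_uP_1(u)\|\hat\alpha_A(\cdot|u)-\alpha_A(\cdot|u)\|_1\le5\delta+14\sigma.\tag{A.6}$$

Finally, call $u$ *covered* if $\bar P_A(u)\ge\delta p_A(u)/2$. Since $P_1\ge r_1p_A$, an uncovered point has either $r_1(u)<\delta$ or $\bar P_A(u)<P_1(u)/2$. Thus

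$$\Pr\{A\in T(X),\ X_A\text{ is not covered}\}\le\delta+2\Delta.\tag{A.7}$$

**Step 3: Removing unreliable splits.** Put $L'=L/\delta^2$. For a split $s=\{B,C\}$ of $A$, let $\tilde\alpha_A(s|u)=\hat\alpha_A(s|u)$ if $u$ is covered and

$$0<p_A(u)\le L'\,p_B(u_B)\,p_C(u_C).\tag{A.8}$$

Otherwise let $\tilde\alpha_A(s|u)=0$. At $V$, every point counts as covered, and at discarded blocks $\tilde\alpha_A=0$. This rule is used only in the analysis.

We can write $p_A/(p_Bp_C)=h_B\,\xi$, where $\xi=p(x_B|x_C)/p(x_B|x_{B^c})$ has mean at most 1 under $p$. By (A.4) and Markov's inequality,

$$\Pr\{s\in T(X),\ \text{(A.8) fails at }X_A\}\le2\delta.\tag{A.9}$$

Any split rule defines a random *derivation* of $x$. Starting from $V$, each nonsingleton block $A$ independently selects a split according to the rule at $x_A$. With the remaining probability, the derivation dies. For the ideal rule, we claim that

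$$\Pr\{\text{the derivation of }X\text{ uses }s,\ X_A=u\}=\Pr\{s\in T(X),\ X_A=u\}\tag{A.10}$$

for each split $s$ of each block $A$.

This is immediate for $A=V$. For a smaller block $A$, assume it for all larger blocks. Sum the identities over the splits having $A$ as a part, and over the coordinates outside $A$. This shows that the probability of reaching $A$ with $X_A=u$ is $\Pr\{A\in T(X),X_A=u\}$. Multiplying by $\alpha_A(s|u)$ proves the claim. In particular, the ideal derivation almost surely survives when $X\in G$.

Let $\omega(x)\le I_G(x)$ be the survival probability under $\tilde\alpha$, and put $\lambda=p(G)-p(\omega)$. Kill the ideal derivation at each selected split with probability $(\alpha-\tilde\alpha)_+/\alpha$. The resulting rule is $\min(\alpha,\tilde\alpha)\le\tilde\alpha$. A union bound and (A.10) give $\lambda\le\sum_A\lambda_A$, where

$$\lambda_A=\sum_u\Pr\{A\in T(X),X_A=u\}\sum_s\{\alpha_A(s|u)-\tilde\alpha_A(s|u)\}_+.$$

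If $\Pr\{A\in T(X)\}<\delta$, then $\lambda_A\le\delta$. Otherwise, add the probability of discarding $A$ to the bounds (A.6), (A.7), and (A.9), of which only the last is needed at $V$. This gives

$$E\lambda_A\le\delta+(5\delta+14\sigma)+(\delta+14\sigma)+2a\delta\le5a\delta.$$

Hence $\Pr(\lambda>\epsilon/4)\le20a^2\delta/\epsilon$. Together with Step 1, this shows that (7) and $\lambda\le\epsilon/4$ both hold, except with probability

$$a\delta+2a\delta/\epsilon+20a^2\delta/\epsilon\le\epsilon.$$

Fix such a training outcome. All remaining expectations refer to Stage 3.

**Step 4: The variance of the buildup.** The weights of disjoint blocks are independent, because they use disjoint sets of random choices. Also, $E\{w_A(u)|v_A\}\le v_A(u)$ and $\sum_s\hat\alpha_A(s|u)\le1$. Induction therefore gives

$$Ev_A(u)\le1,\qquad Ev_V(x)\le I_G(x).\tag{A.11}$$

Say that a block *overflows* if $R_j>amZ_j/\delta$ for some $j$. By (A.11), the probability of any overflow is at most $\delta$. At a block without overflow, each covered $u$ with $v_A(u)>0$ satisfies

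$$Ng_A(u)\ge\frac{N\delta}{am}\bar P_A(u)\ge\Lambda p_A(u),\qquad\text{where }\Lambda=\frac{N\delta^2}{2am}\ge\frac{a^3L'}\delta.$$

Define auxiliary weights by $\tilde w_A\equiv1$ for singletons, $\tilde w_A\equiv0$ for discarded blocks, and

$$\tilde v_A(u)=\sum_{s=\{B,C\}}\tilde\alpha_A(s|u)\,\tilde w_B(u_B)\,\tilde w_C(u_C).$$

If $A=V$, or if an overflow has occurred at $A$ or earlier, put $\tilde w_A=\tilde v_A$. Otherwise put $\tilde w_A=w_A\tilde v_A/v_A$, with $0/0=0$. Until an overflow occurs, $\tilde v_A\le v_A$.

Overflow at $A$ is determined before the resampling at $A$. Conditional on the history up to that resampling, the multinomial moments give

$$\begin{aligned}E\tilde w_A(u)&=\tilde v_A(u),\\ E\{\tilde w_A(u)\tilde w_A(u')\}&\le\tilde v_A(u)\tilde v_A(u')+I\{u=u'\}\frac{\tilde v_A(u)}{\Lambda p_A(u)}\end{aligned}\tag{A.12}$$

whenever $p_A(u)>0$.

Let $\mathcal F$ be a collection of disjoint blocks, and let $\mathcal D$ be a collection of disjoint nonsingleton blocks. Start the $\tilde\alpha$-derivation of $x$ from $\mathcal F$, leaving members of $\mathcal D$ unsplit. Let $Q_x(\mathcal F;\mathcal D)$ be the probability that it survives and produces every member of $\mathcal D$. We claim that, for any two collections $\mathcal F,\mathcal F'$ and any $x,x'$ in the support of $p$,

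$$E\prod_{A\in\mathcal F}\tilde w_A(x_A)\prod_{A\in\mathcal F'}\tilde w_A(x'_A)\le Q_x(\mathcal F;\emptyset)\sum_{\mathcal D}Q_{x'}(\mathcal F';\mathcal D)\prod_{D\in\mathcal D}\frac{I\{x_D=x'_D\}}{\Lambda p_D(x_D)}.\tag{A.13}$$

The claim is trivial if a discarded block occurs, and both sides equal 1 if all blocks are singletons. Otherwise, use induction on the last-visited block $A$ in $\mathcal F\cup\mathcal F'$. Condition on the history before its resampling, apply (A.12), expand $\tilde v_A$ over splits, and apply the induction hypothesis.

The terms in which each $\tilde w_A$ is replaced by $\tilde v_A$ give the collections $\mathcal D$ not containing $A$. The extra term in (A.12) occurs only when $A\in\mathcal F\cap\mathcal F'$. In that term, assign the single factor $\tilde v_A$ to $\mathcal F$ and delete $A$ from $\mathcal F'$. This gives the collections containing $A$, and proves (A.13). The same induction, using only the equality in (A.12), gives $E\tilde w_V(x)=\omega(x)$.

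Next fix $x$. For $r\ge1$ disjoint blocks $\mathcal D$ inside $A$, put

$$\Gamma(A,\mathcal D)=\sum_{u:\ u_D=x_D\text{ for all }D\in\mathcal D}p_A(u)\,Q_u(\{A\};\mathcal D).$$

We show by induction on $r$ that

$$\Gamma(A,\mathcal D)\le(a^2L')^{r-1}\prod_{D\in\mathcal D}p_D(x_D).\tag{A.14}$$

For $r=1$, use $Q\le1$. For $r\ge2$, a derivation producing $\mathcal D$ has a smallest block $A'$ containing all its members. The split $s=\{B,C\}$ of $A'$ divides $\mathcal D$ into nonempty collections $\mathcal D_B$ and $\mathcal D_C$. Bounding the probability of reaching $A'$ by 1, we get

$$Q_u(\{A\};\mathcal D)\le\sum_{A',s}\tilde\alpha_{A'}(s|u_{A'})\,Q_u(\{B\};\mathcal D_B)\,Q_u(\{C\};\mathcal D_C).$$

There are at most $a^2$ terms, and each depends only on $u_{A'}$. Summing out the other coordinates replaces $p_A$ by $p_{A'}$. By (A.8), each term then contributes at most $L'\,\Gamma(B,\mathcal D_B)\,\Gamma(C,\mathcal D_C)$. This proves (A.14). Notice that the depth of the derivation does not enter the bound.

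For $0\le f\le1$, put $\tilde S=\sum_xp(x)f(x)\tilde w_V(x)$, so that $E\tilde S=p(f\omega)$. Apply (A.13) with $\mathcal F=\mathcal F'=\{V\}$. The term $\mathcal D=\emptyset$ contributes $(E\tilde S)^2$ to the bound on $E\tilde S^2$. There are at most $a^r$ collections of size $r$, so (A.14) yields

$$\operatorname{var}\tilde S\le\sum_{r\ge1}a^r(a^2L')^{r-1}\Lambda^{-r}\le\sum_{r\ge1}\delta^r\le2\delta.$$

**Step 5: Conclusion.** Let $S=\hat\mu(f)/Z$. By (A.11), $ES\le p(fI_G)$, and hence

$$E|S-p(fI_G)|\le2E\{p(fI_G)-S\}_+.$$

Without overflow, $S\ge\tilde S$. Moreover, $p(fI_G)-E\tilde S\le\lambda$. Therefore

$$E|S-p(fI_G)|\le2\big(\delta+\lambda+\sqrt{2\delta}\big)\le\epsilon,$$

which is (8). ∎
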